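# A short proof of asymptotic normality for distributed quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2021, *Neurocomputing*) stated a normal limit for the minimizer of a communication-efficient surrogate quantile loss. We give a short proof for i.i.d. data, with the dimension and the number of machines fixed, and with an initial value that is either nonrandom or root-$n$ consistent. We assume square-integrable covariates, continuous conditional distributions, and a positive definite derivative of the mean score. The subgradient inequality at finitely many fixed points shows at once that the estimator exists with probability tending to one, that it is asymptotically linear, and that a root-$n$ consistent initial value has no first-order effect. The proof needs no expansion of the loss, convexity lemma, argmin theorem or empirical process theory. Two examples show that the published statement needs repair. Its covariance can be wrong for a nonrandom initial value, and its density condition cannot be read purely pointwise. We prove the repaired statement.

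**MSC:** 62F12, 62J05

**Keywords:** Asymptotic normality; Distributed computing; Quantile regression; Subgradient

## 1. Introduction

When a data set is spread over several machines, one would like to match the accuracy of the pooled estimator without pooling the data. The surrogate loss method [2,3] does this by adding a linear correction, built from the gradients of all machines, to the loss of one machine. Hu, Jiao, Liu, Shi and Wu [1] carried the method over to quantile regression (QR) by using subgradients. Their main result, Theorem 2, gives a normal limit for the resulting estimator. Its proof treats the initial value as nonrandom. Their Remark 1 adds, without proof, that a root-$n$ consistent initial value gives the same limit as pooled QR.

The shortest route to such results that we know of is the convexity method of Haberman [4], Pollard [5], Niemiro [6] and Hjort and Pollard [7]. The proof in [1] uses Knight's version [8]. The method has three steps. The loss is expanded to second order at each point, the convexity lemma makes the expansion uniform on compact sets, and an argmin lemma transfers it to the minimizers. These tools remain in use in recent work [9,10]. A data-dependent initial value calls for a fourth step, a uniform linearization of the subgradient.

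In this paper, one elementary lemma replaces the last three steps, and the first shrinks to the mean and variance of a subgradient. The reason is that "$u$ minimizes $\ell-\langle v,\cdot\rangle$" and "$v$ is a subgradient of $\ell$ at $u$" are the same statement. For the estimator we know $v$ and want $u$. For the initial value we know $u$ and want $v$. A test point near the segment from $u$ to $v$ settles both questions. The only limit theorems used in the proof are dominated convergence, Slutsky's lemma and the i.i.d. central limit theorem.

The theorem of [1] cannot be proved exactly as printed, because it is false in two respects. First, for a nonrandom initial value its scalar variance factor must in general be replaced by a matrix. We find this matrix and determine exactly when the two formulas agree. Second, its proof differentiates a mean, and a density bound at the quantile alone does not justify that step. We state the step as a condition, which holds if the bound is valid in a fixed neighbourhood of the quantile.

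Several of the underlying ideas are old. Testing a monotone relation along a segment goes back to Minty [11]. The use of monotonicity to pass from pointwise to uniform linearization is due to Jurečková [12], Brown [13] and Ritov [14]; see also [6], and Segers [15] for general monotone maps. Replacing a tight random point by one of finitely many fixed points is Le Cam's discretization device [16, Section 5.7]. Chiang et al. [10] also use subgradients at finitely many points, but do so to expand the loss before applying the convexity lemma. The conclusions of our lemma can be deduced from this literature. What we contribute is a direct proof of both directions together, and the resulting short proof of the theorem. For a growing number of machines, which we do not treat, Tan et al. [17] analyse a smoothed surrogate loss.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the two counterexamples, and Section 5 concludes. The proofs are in the Appendix.

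## 2. Distributed quantile regression

Fix $\tau\in(0,1)$ and consider the model
$$y=x^\top\beta_0+\varepsilon,\qquad x\in\mathbb R^p,$$
where the conditional $\tau$-th quantile of $\varepsilon$ given $x$ is zero. Write $F(\cdot\mid x)$ for the conditional distribution function of $\varepsilon$. There are $N=nK$ independent copies of $(y,x)$, and machine $k$ holds $(y_{ki},x_{ki})$, $i=1,\dots,n$. As in the proof in [1], $p$ and $K$ are fixed and $n\to\infty$.

Let $\rho_\tau(r)=r(\tau-I\{r\le0\})$. Its subgradient $\psi_\tau(r)$ equals $\tau$ for $r>0$, equals $\tau-1$ for $r<0$, and takes any chosen value in $[\tau-1,\tau]$ at $r=0$. The local losses and their subgradients are
$$L_k(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_{ki}-x_{ki}^\top\beta),\qquad 
\nabla L_k(\beta)=-\frac1n\sum_{i=1}^n x_{ki}\psi_\tau(y_{ki}-x_{ki}^\top\beta).$$
Put $T_N=K^{-1}\sum_kL_k$ and $\nabla T_N=K^{-1}\sum_k\nabla L_k$. Given an initial value $\beta^0$, the surrogate loss is
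$$\widetilde L(\beta)=L_1(\beta)+\langle\nabla T_N(\beta^0)-\nabla L_1(\beta^0),\beta\rangle .$$

The estimator $\widetilde\beta_N$ is any random vector that minimizes $\widetilde L$ over $\mathbb R^p$ whenever a minimizer exists. The linear term can make $\widetilde L$ unbounded below, so existence has to be proved.

## 3. Asymptotic properties

We use two conditions. Throughout, $\|\cdot\|$ is the Euclidean norm.

**A1** $\mathrm E\|x\|^2<\infty$, and $F(\cdot\mid x)$ is continuous, so that $F(0\mid x)=\tau$. We write $\Sigma_0=\mathrm E(xx^\top)$.

**A2** There is a symmetric positive definite matrix $\Sigma_1$ such that, for each $t\in\mathbb R^p$,
$$\sqrt n\,\mathrm E\big[x\{F(x^\top t/\sqrt n\mid x)-\tau\}\big]\to\Sigma_1t .$$

Theorem 2 of [1] is stated under conditions called C3 and C4. Condition C3 asks for a conditional density $f(\cdot\mid x)$ that is uniformly bounded away from $0$ and $\infty$ at the quantile. Condition C4 asks that the local averages of $xx^\top$ and $f(0\mid x)xx^\top$ converge almost surely to positive definite matrices $\Sigma_0$ and $\Sigma_1$, and that $\max_i\|x_{ki}\|/\sqrt n\to0$.

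We read C3 as saying that $f(0\mid x)=F'(0\mid x)$ and that the upper bound on the density holds on a fixed interval around zero. Then C3 and C4 imply A1 and A2. Indeed, C4 and the strong law give $\mathrm E\|x\|^2<\infty$ and $\Sigma_1=\mathrm E\{f(0\mid x)xx^\top\}$. Also $|F(s\mid x)-\tau|\le C|s|$ for a constant $C$ and all $s$, so A2 follows by dominated convergence.

Define
$$S_N=\frac1{\sqrt N}\sum_{k,i}x_{ki}\psi_\tau(\varepsilon_{ki}),\qquad 
V_N=\sqrt N\{\nabla L_1(\beta^0)-\nabla L_1(\beta_0)-\nabla T_N(\beta^0)\}.$$

**Theorem 1.** *Assume A1 and A2, and let $\beta^0$ be any initial value, possibly data-dependent, for which $V_N=O_p(1)$. Then $\widetilde L$ has a minimizer with probability tending to one, and*
$$\sqrt N(\widetilde\beta_N-\beta_0)=\Sigma_1^{-1}V_N+o_p(1).$$
*In particular, $\widetilde\beta_N$ is consistent.*

**Theorem 2.** *Assume A1 and A2. In both of the following cases $V_N=O_p(1)$.*

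*(a) If $\|\beta^0-\beta_0\|=O_p(n^{-1/2})$, with arbitrary dependence on the data, then*
$$\sqrt N(\widetilde\beta_N-\beta_0)=\Sigma_1^{-1}S_N+o_p(1)\xrightarrow{d}\mathrm N\big(0,\ \tau(1-\tau)\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1}\big).\tag{1}$$

*(b) If $\beta^0$ is a fixed vector, put $\bar\varepsilon=y-x^\top\beta^0$ and $\Delta=\psi_\tau(\varepsilon)-\psi_\tau(\bar\varepsilon)$. Then*
$$\sqrt N(\widetilde\beta_N-\beta_0)\xrightarrow{d}\mathrm N\big(0,\ \Sigma_1^{-1}\Omega\Sigma_1^{-1}\big),\qquad 
\Omega=\tau(1-\tau)\Sigma_0+(K-1)\mathrm{Var}(x\Delta).\tag{2}$$

**Remark 1.** Part (a) is the claim of Remark 1 in [1]. In part (b), the formula printed in [1] has $D\Sigma_0$ in place of $\Omega$, where
$$\begin{aligned}D&=K\tau(1-\tau)+(K-1)\{\mathrm{Var}\,\psi_\tau(\bar\varepsilon)-2\,\mathrm{Cov}(\psi_\tau(\bar\varepsilon),\psi_\tau(\varepsilon))\}\\&=\tau(1-\tau)+(K-1)\mathrm{Var}(\Delta).\end{aligned}$$
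The printed formula is therefore correct if and only if $K=1$ or $\mathrm{Var}(x\Delta)=\mathrm{Var}(\Delta)\Sigma_0$. This holds when $\beta^0=\beta_0$ or $x\equiv1$. It fails in Section 4.1.

**Remark 2.** Condition A2 asks for nothing beyond what the proof in [1] uses. In evaluating $\sum_i\mathrm EZ_{2Ni}$, that proof asserts that the conditional mean of $N\{L_1(\beta_0+t/\sqrt N)-L_1(\beta_0)\}$ given the covariates tends almost surely to $t^\top\Sigma_1t/2$. When differentiable convex functions converge pointwise to a differentiable limit, so do their gradients [18, Theorem 25.7]. By the variance bound (A.3) below, these gradients differ from their expectations by $o_p(1)$. The expectations thus tend to $\Sigma_1t$, which is A2 after rescaling $t$.

**Remark 3.** For $K=1$ we have $V_N=S_N$. Theorem 1 then shows that the pooled QR estimator has the expansion in (1), and that the QR estimator from the first machine is an admissible initial value in (a). In both (a) and (b) the output is root-$n$ consistent. Hence (1) holds after any fixed positive number of further rounds of exact minimization.

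**Remark 4.** If $\beta^0$ tends in probability to a constant $b$ at an arbitrary rate, then (2) holds with $\Delta$ computed at $b$. This extension is not used elsewhere, and it does rely on empirical process theory. Each coordinate of $g_\beta=x\psi_\tau(y-x^\top\beta)$ ranges over a VC-subgraph class with square-integrable envelope, which is Donsker. By A1, $\beta\mapsto g_\beta$ is continuous in $L^2$. For such a class, the centred empirical process of each machine at $g_{\beta^0}-g_b$ is $o_p(1)$ [16, Lemma 19.24]. The centring terms cancel in $V_N$, so replacing $\beta^0$ by $b$ changes $V_N$ by $o_p(1)$, and Theorem 1 applies.

## 4. Examples

In both examples $p=1$, $\tau=1/2$ and $\beta_0=0$.

### 4.1. The scalar variance factor can be wrong

Let $x$ be uniform on $\{1,2\}$ and let $y=xU$, where $U$ is uniform on $(-1,1)$ and independent of $x$. The conditional density equals $1/(2x)$ on $(-1,1)$. Thus C3, C4, A1 and A2 all hold, with $\Sigma_0=5/2$ and $\Sigma_1=3/4$.

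Take $\beta^0=b\in(0,1)$. Then $\Delta=I\{0<U<b\}$ almost surely, which is independent of $x$. Hence
$$\mathrm{Var}(x\Delta)-\mathrm{Var}(\Delta)\Sigma_0=(\mathrm E\Delta)^2\,\mathrm{Var}(x)=b^2/16 .$$
By (2), the true limiting variance exceeds the printed one by $(K-1)b^2/9$. Reading the moments in $D$ conditionally on $x$ makes no difference, because the signs of both residuals depend only on $U$.

### 4.2. A density bound at the quantile alone is not enough

Let $K=1$, let $x$ be uniform on $(1,2)$, and put $w=(x-1)^2$. Give $y$ the conditional density
$$f(s\mid x)=\Big(1-\frac{|s|}{w}\Big)_+\Big\{1+\frac{3(1-w)|s|}{w^2}\Big\}.$$
This density is continuous, even and supported on $[-w,w]$, and $f(0\mid x)=1$. So C4 and the purely pointwise reading of C3 hold, and the printed limit is $\mathrm N(0,3/28)$.

For $0<h<1$, however,
$$\mathrm E\nabla L_1(h)=\mathrm E\big[x\{F(xh\mid x)-\tfrac12\}\big]\ge\tfrac12P(w\le h)=\tfrac12\sqrt h,\qquad \mathrm{Var}\,\nabla L_1(h)\le\frac1n .$$
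Take $h=c/\sqrt n$ with $c>0$. By Chebyshev's inequality and symmetry, $\nabla L_1(-h)<0<\nabla L_1(h)$ with probability tending to one. On that event all minimizers lie in $[-h,h]$. Since $c$ is arbitrary, $\sqrt n\,\widetilde\beta_N\to0$ in probability.

## 5. Conclusions

Under A1 and A2, with $p$ and $K$ fixed, the limit law of the surrogate QR estimator follows from one variance bound, one geometric lemma and the central limit theorem. The argument proves the equivalence with pooled QR that [1] asserts for root-$n$ consistent initial values. It also gives the correct covariance for nonrandom initial values. It provides no rate for the remainder, which would be needed to quantify how fast $K$ may grow with $n$.

## Appendix A. Proofs

### A.1. A lemma on subgradients

**Lemma 1.** *Let $\ell_N:\mathbb R^p\to\mathbb R$ be random convex functions, and let $G_N(t)$ be a subgradient of $\ell_N$ at $t$. Suppose that $G_N(t)\to t$ in probability for each fixed $t$. Let $u_N$ and $v_N$ be random vectors.*

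*(i) Suppose that, with probability tending to one, $u_N$ minimizes $\ell_N-\langle v_N,\cdot\rangle$; equivalently, $v_N$ is a subgradient of $\ell_N$ at $u_N$. If either $u_N=O_p(1)$ or $v_N=O_p(1)$, then $u_N-v_N=o_p(1)$.*

*(ii) If $v_N=O_p(1)$, then $\ell_N-\langle v_N,\cdot\rangle$ has a minimizer with probability tending to one.*

**Proof.** Fix $R,\delta>0$. Choose a finite set $\mathcal T$ such that every point of norm at most $R+4\delta$ is within $\delta$ of $\mathcal T$. The event
$$E_N=\{\|G_N(t)-t\|\le\delta\ \text{ for all }t\in\mathcal T\}$$
has probability tending to one.

On $E_N$, consider any $u,v$ with $\min(\|u\|,\|v\|)\le R$ and $\|u-v\|\ge8\delta$. Let $m$ be the point of the segment $[u,v]$ at distance $4\delta$ from an endpoint of norm at most $R$. It is at distance at least $4\delta$ from both endpoints. Pick $t\in\mathcal T$ with $\|t-m\|\le\delta$, so that $\|G_N(t)-m\|\le2\delta$. With $e=(u-v)/\|u-v\|$, we can write
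$$u-t=\|u-m\|(e+a),\qquad G_N(t)-v=\|m-v\|(e+b),$$
where $\|a\|\le\frac14$ and $\|b\|\le\frac12$. Since $\langle e+a,e+b\rangle\ge1-\frac14-\frac12-\frac18>0$, the subgradient inequality at $t$ gives
$$\{\ell_N(u)-\langle v,u\rangle\}-\{\ell_N(t)-\langle v,t\rangle\}\ \ge\ \langle G_N(t)-v,\ u-t\rangle\ >\ 0.\tag{A.1}$$

So $u$ does not minimize $\ell_N-\langle v,\cdot\rangle$. In the setting of (i), it follows that
$$P(\|u_N-v_N\|\ge8\delta)\le P\{\min(\|u_N\|,\|v_N\|)>R\}+o(1).$$
Letting $N\to\infty$ and then $R\to\infty$ proves (i).

For (ii), work on $E_N\cap\{\|v_N\|\le R\}$. The continuous function $\ell_N-\langle v_N,\cdot\rangle$ attains a minimum on the compact set $\mathcal T\cup\{u:\|u-v_N\|\le8\delta\}$, and by (A.1) this minimum is global. Again let $N\to\infty$ and then $R\to\infty$. ∎

### A.2. Proof of Theorem 1

Replace $y$ by $\varepsilon$, $x$ by $\Sigma_1^{-1/2}x$, and $\beta$ by $\Sigma_1^{1/2}(\beta-\beta_0)$. This preserves all residuals, changes $\widetilde L$ by an additive constant, and multiplies $S_N$ and $V_N$ by $\Sigma_1^{-1/2}$. In both theorems we may therefore assume that $\beta_0=0$ and that $\Sigma_1$ is the identity.

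For each machine $k$, suppressing the index $N$, put
$$\ell_k(t)=NL_k(t/\sqrt N)-\sqrt N\langle\nabla L_k(0),t\rangle .$$
This convex function has the subgradient
$$\begin{aligned}G_k(t)&=\sqrt N\{\nabla L_k(t/\sqrt N)-\nabla L_k(0)\}\\&=\frac{K}{\sqrt N}\sum_{i=1}^nx_{ki}\big\{\psi_\tau(\varepsilon_{ki})-\psi_\tau(\varepsilon_{ki}-x_{ki}^\top t/\sqrt N)\big\}.\end{aligned}\tag{A.2}$$

Fix $t$. By A1 and A2, $\mathrm EG_k(t)\to t$. The last expression in braces is at most $1$ in absolute value, and it vanishes unless $|\varepsilon_{ki}|\le|x_{ki}^\top t|/\sqrt N$. Since $P(\varepsilon=0)=0$, independence and dominated convergence give
$$\mathrm E\|G_k(t)-\mathrm EG_k(t)\|^2\le K\,\mathrm E\big[\|x\|^2I\{|\varepsilon|\le|x^\top t|/\sqrt N\}\big]\to0 .\tag{A.3}$$
Thus $G_k(t)\to t$ in probability, and Lemma 1 applies to each $\ell_k$.

By the definitions of $\widetilde L$ and $V_N$,
$$N\widetilde L(t/\sqrt N)=\ell_1(t)-\langle V_N,t\rangle .$$
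As $V_N=O_p(1)$, Lemma 1(ii) gives the existence of a minimizer, and Lemma 1(i) gives $\sqrt N\widetilde\beta_N=V_N+o_p(1)$. ∎

### A.3. Proof of Theorem 2

By Theorem 1, it suffices to study $V_N$. Put $u^0=\sqrt N\beta^0$. Since $S_N=-\sqrt N\nabla T_N(0)$,
$$V_N=S_N+G_1(u^0)-\frac1K\sum_{k=1}^KG_k(u^0).\tag{A.4}$$
By A1, the vector $z=x\psi_\tau(\varepsilon)$ has mean zero and covariance $\tau(1-\tau)\Sigma_0$.

(a) Here $u^0=O_p(1)$, and $G_k(u^0)$ is a subgradient of $\ell_k$ at $u^0$. Lemma 1(i) gives $G_k(u^0)=u^0+o_p(1)$ for every $k$. Hence $V_N=S_N+o_p(1)$, and the central limit theorem gives (1).

(b) Let $d=x\Delta-\mathrm E(x\Delta)$, and set $c_1=K-1$ and $c_2=\dots=c_K=-1$. Then $\sum_kc_k=0$ and $\sum_kc_k^2=K(K-1)$. By (A.2) and (A.4),
$$V_N=\frac1{\sqrt K}\sum_{k=1}^K\frac1{\sqrt n}\sum_{i=1}^n(z_{ki}+c_kd_{ki}).$$
The $K$ inner sums are independent, and each has centred, square-integrable i.i.d. terms. So $V_N$ converges in distribution to a centred normal vector with covariance
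$$\frac1K\sum_{k=1}^K\mathrm{Var}(z+c_kd)=\mathrm{Var}(z)+(K-1)\mathrm{Var}(d)=\Omega .$$
The cross terms cancel because $\sum_kc_k=0$. This proves (2). ∎
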